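# How large is a disagreement loop? Exact path laws and a Brownian limit on the square lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The birth and death sampler of Schreiber & van Lieshout for binary polygonal fields changes a configuration along a disagreement path or loop. We study the size of these objects for the consistent field in equilibrium. On any regular tessellation and for any activities, a disagreement path turns onto a line that it meets for the first time with an explicit probability that does not depend on its past. On rectangular lattices the path is therefore exactly a Markov chain.

On the square lattice with any constant activity in $(0,1)$, we prove that loops close almost surely. Their length and area have tails asymptotic to constant multiples of $x^{-1/2}$ and $x^{-1/3}$, and large loops are described by a Brownian excursion. In the same setting the sampler is critical within a family of reversible samplers. An arbitrarily small change of the coupling gives the loops exponential tails or, in the other direction, keeps them open for ever with positive probability.

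## 1 Introduction

Markov random fields are widely used as priors in image segmentation, and computing with them usually requires Monte Carlo methods. Samplers that change one pixel at a time move boundaries slowly, so there is a lasting interest in updates that alter a whole region at once.

For the polygonal fields of Arak & Surgailis (1989), such updates were introduced by Schreiber (2005). The contours are regarded as trajectories of particles that are born in pairs, turn at random and annihilate on collision. Adding a birth site changes the configuration along a single curve, the *disagreement loop*. Kluszczyński et al. (2007) applied the idea to segmentation. Schreiber & van Lieshout (2010) transferred it to fields built on a fixed collection of lines and implemented it on the square lattice, and van Lieshout (2013) treated mosaics with more colours.

This literature establishes the invariance and convergence of the samplers. It does not say how far a loop travels, and we know of no earlier result on its size distribution. Yet that size determines both the cost of a move and the area it affects. The difficulty is that a loop is steered by the particles it meets, while its own passage alters the particles it will meet later.

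We answer the question for the lattice model of Schreiber & van Lieshout. The starting point is that the state of a line is independent of the entire field on either side of it. It follows that a single disagreement path on a rectangular lattice is exactly a persistent random walk in the sense of Goldstein (1951). On the square lattice with constant activity, the two sides of a loop interact with a strength that decays exponentially in their distance. This yields closure, tail asymptotics and a scaling limit. In an $m\times m$ image, a move changes on average of order $\sqrt m$ segments and encloses of order $m$ pixels. By modifying the coupling we obtain valid samplers for which these orders are $(1,1)$, and others for which they are $(m,m^2)$.

Several ingredients have precedents. The independence property is akin to those of Pickard (1980) fields and of the cellular automata of Casse & Marcovici (2020). Casse (2018) used an auxiliary particle system to compute correlations in a related eight-vertex model. That the fate of a perturbation can depend on the coupling is known from work on damage spreading, see Hinrichsen & Domany (1997). Our drift estimates follow the method of Lamperti (1960). Splitting a long excursion at its first passage to a high level is a standard device, used for instance by Denisov & Wachtel (2015).

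Section 2 recalls the model, and Section 3 gives the law of a disagreement path. In Section 4 we turn to loops on the square lattice and bound the interaction of their two sides. The scaling limit is proved in Section 5, and the modified samplers are the subject of Section 6. We end with a discussion of what remains open.

## 2 Consistent polygonal fields and their disagreement paths

Let $\mathcal T$ be a *regular linear tessellation*, that is, a locally finite family of lines of which no three are concurrent. Each line $l$ has an activity $\pi_l\in(0,1)$, and we put $p_l=\pi_l/(1+\pi_l)$. Let $D$ be a bounded open convex set whose boundary contains no intersection point of lines and no piece of a line. The intersection points $n(l,l')\in D$ are called *nodes*. They cut the lines in $D$ into open *segments*. A contour configuration $\gamma$ is identified with its occupation variables $\gamma(e)\in\{0,1\}$, one for each segment $e$. Colours play no role below.

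Choose a time direction that is perpendicular to no line meeting $D$, and orient the lines accordingly. The dynamic representation of the consistent field can be written as follows.

- The first segment of each line $l$, its *entry segment*, is occupied with probability $p_l$.
- Each node $u=n(l,l')$ carries three marks in $\{0,1\}$. The birth mark $\beta_u$ equals 1 with probability $\pi_l\pi_{l'}$. The turn marks $\theta_u^{l}$ and $\theta_u^{l'}$ equal 1 with probabilities $\pi_{l'}$ and $\pi_l$ respectively. All entry variables and marks are independent.
- If the incoming segments on $l$ and $l'$ have occupations $(x,y)$, the outgoing ones have occupations $(x+f,\,y+f)$ modulo 2, where

$$
f(0,0)=\beta_u,\qquad f(1,0)=\theta_u^{l},\qquad f(0,1)=\theta_u^{l'},\qquad f(1,1)=1. \tag{1}
$$

Thus both occupations flip with probability $\pi_l^{1-x}\pi_{l'}^{1-y}$.

We use two facts from Theorem 1 of Schreiber & van Lieshout (2010) and its proof. First, the law of $\gamma$ does not depend on the time direction. Second, its restriction to a convex subdomain has the law of the field constructed in that subdomain.

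The *record* of a node consists of its marks and the occupations in $\gamma$ of its four segments.

Now condition an entry segment $e_0$ to be vacant in $\gamma$. Let $\gamma'$ be obtained by occupying $e_0$ and keeping all other entry variables and all marks. By (1), a node with exactly one incoming discrepancy between $\gamma$ and $\gamma'$ has exactly one outgoing discrepancy. Hence $\gamma\triangle\gamma'$ is an oriented path, the *disagreement path*.

This is the coupling of Schreiber & van Lieshout (2010, Section 4). The path follows a particle present in only one configuration. At a collision it switches to the particle that survives in the other configuration. At a birth site, one newborn particle takes over the trajectory of the incoming one, and the path follows the second.

Suppose that the path arrives along $l$ at $u=n(l,l')$, and let $y$ be the incoming occupation on $l'$. The path turns if and only if $f(0,y)\ne f(1,y)$. For $y=0$ this means $\beta_u\neq\theta^l_u$, and for $y=1$ it means $\theta^{l'}_u=0$. In particular, the step is determined by the record of $u$. If $y=1$ has conditional probability $z$ given the past of the path, the conditional probability of a turn is

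$$
z(1-\pi_l)+(1-z)\,\pi_{l'}(1+\pi_l-2\pi_l\pi_{l'}). \tag{2}
$$

## 3 The law of a disagreement path

Consider a line $l$ passing the node $n(l,l')$, and fix the incoming occupation $y$ on $l'$. The occupation of $l$ changes from 0 to 1 with probability $\pi_l\pi_{l'}^{1-y}$, and from 1 to 0 with probability $\pi_{l'}^{1-y}$. If $l$ is occupied with probability $z$ before the node, it is therefore occupied with probability

$$
p_l+(z-p_l)\bigl(1-(1+\pi_l)\pi_{l'}^{1-y}\bigr) \tag{3}
$$

after the node. The fixed point $p_l$ is the same for both values of $y$.

**Lemma 1.** *Let $H$ be an open half-plane bounded by $l\in\mathcal T$. For every segment $e$ of $l$, the variable $\gamma(e)$ is independent of the occupations of the segments in $H$ and the marks of the nodes in $H$, taken together.*

**Proof.** We first disregard the marks. The claim then concerns only the law of $\gamma$, so we may choose the time direction. Take it so close to the outward normal of $H$ that all nodes in $H$ precede all nodes on $l$, and that every line crossing $l$ in $D$ is oriented out of $H$.

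The occupations in $H$ are then functions of the marks in $H$ and the entry variables of lines other than $l$. Condition on these variables. They determine the incoming occupation of the crossing line at every node of $l$. The occupations along $l$ form a Markov chain that starts with occupation probability $p_l$ and evolves by (3). Hence $\gamma(e)=1$ with conditional probability $p_l$.

Return to the original time direction. Given $\gamma$, the marks at different nodes are independent, and their law at a node depends only on the four adjacent occupations. For a node in $H$ these four segments lie in $H$. Conditioning additionally on the marks in $H$ therefore does not change the law of $\gamma(e)$. $\square$

**Theorem 1.** *For arbitrary activities, the disagreement path has the following properties.*

**First meetings:** *On any regular tessellation, suppose that the path arrives along $l$ at $n(l,l')$ and has not met $l'$ before. Given the path so far, it turns onto $l'$ with probability*

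$$
\kappa(l,l')=\frac{2\pi_{l'}(1-\pi_l\pi_{l'})}{1+\pi_{l'}}. \tag{4}
$$

**Markov property:** *If $\mathcal T$ consists of two families of parallel lines, the successive segments of the path form a Markov chain with turning probabilities (4). For constant activity $\pi$, the turns are independent and have probability $\kappa=2\pi(1-\pi)$.*

**Proof.** Fix a possible initial piece of the path that ends at $u=n(l,l')$ and does not meet $l'$ earlier. Apart from its endpoint, it lies in an open half-plane bounded by $l'$. The event that the path begins with this piece is determined by $\gamma(e_0)$ and the records of the nodes passed before $u$.

By Lemma 1, the incoming segment on $l'$ is occupied with probability $p_{l'}$ given this event. The marks at $u$ are independent of both the event and this occupation. Substituting $z=p_{l'}$ in (2) gives (4).

With only two directions, an oriented path is monotone in both lattice coordinates. At every node it therefore meets the crossing line for the first time. $\square$

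The theorem also describes the path creation moves of Schreiber & van Lieshout (2010, Section 7) on a rectangular lattice in a rectangle, when the growing family of domains consists of concentric discs. In each of the four quadrants their generalised representation is then the ordinary one. Each half of a created path is thus a Markov chain with turning probabilities (4).

The restriction to first meetings is needed. Let $D$ contain just the three nodes $u,v,w$ of a triangle, in this temporal order, and let the activity be a constant $\pi$. Suppose that the path enters on the line $uv$, goes straight at $u$ and turns at $v$. Given this, the segment $uw$ is occupied with probability

$$
z=\frac{\pi^3}{(1+\pi)(\pi^2+(1-\pi)^2)}<\frac{\pi}{1+\pi}.
$$

Expression (2) has slope $(1-\pi^2)(1-2\pi)$ in $z$, so the turning probability at $w$ differs from $\kappa$ unless $\pi=1/2$. For $\pi=1/2$ the slope vanishes, and the turns are independent fair coin tosses on every regular tessellation.

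## 4 Disagreement loops on the square lattice

From now on $\mathcal T$ is the square lattice and all lines have activity $\pi\in(0,1)$. Put

$$
p=\frac{\pi}{1+\pi},\qquad \kappa=2\pi(1-\pi),\qquad \lambda=\max\{\pi,\,|1-\pi-\pi^2|\}<1 .
$$

Orient the lines east and north. A birth at $o=(0,0)$ affects only the nodes $(i,j)$ with $i,j\ge0$, so we work in this quadrant. By consistency, its entry segments are independently occupied with probability $p$. The loop in a finite rectangle is the restriction of the loop in the quadrant.

Condition the two incoming segments at $o$ to be vacant. Set $\beta_o=0$ for $\gamma$ and $\beta_o=1$ for $\gamma'$, and use the same variables elsewhere. Two disagreement paths leave $o$. We call them the *upper* and the *lower* path.

When both paths reach the same node, we speak of a *contact*. By (1), either both outgoing segments are discrepant or neither is. In the first case we label the paths so that the upper one leaves northwards. In the second case the loop *closes*. If the incoming occupations are $(0,0)$ in one configuration and $(1,1)$ in the other, closure has probability $1-\pi^2$. If they are $(1,0)$ and $(0,1)$, it has probability $\kappa\le1-\pi^2$.

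It is convenient to treat a family of couplings at once. Say that the upper path moves *outwards* when it goes north, and the lower path when it goes east. Otherwise they move *inwards*. Fix $h$ with $|h|\le\pi^3(1-\pi)^2$. At a node $u$ reached by exactly one path, along the line $l$, keep the marginal laws of the marks but set

$$
P(\beta_u=\theta_u^l=1)=\begin{cases}\pi^3+h&\text{if the path arrives moving outwards,}\\ \pi^3-h&\text{if it arrives moving inwards.}\end{cases} \tag{5}
$$

The third mark remains independent of these two. All four values of $(\beta_u,\theta_u^l)$ have positive probability. The original coupling is the case $h=0$.

The case that applies in (5) is determined by the records of the nodes south-west of $u$. The construction can therefore proceed in any order compatible with the orientation. Each configuration reads at most one mark at each node, so its flip probabilities given the joint past are unchanged. In particular, the marginal laws of $\gamma$ and $\gamma'$ do not depend on $h$.

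**Lemma 2.** *Let $i\ge1$ and $0\le k\le j$, and let $e$ be the segment entering $(i,j)$ from the south. Let $\mathcal G$ be generated by the records of all nodes $(i',j')$ with $i'<i$ or $j'<k$. Then*

$$
|P(\gamma(e)=1\mid\mathcal G)-p|\le\lambda^{j-k},
$$

*and the left-hand side vanishes if $k=0$. The same holds with the two coordinates interchanged.*

**Proof.** The specified set of nodes contains all predecessors of its members. Its records determine the segments entering column $i$ from the west. Given $\mathcal G$, the occupations on this column from row $k$ upwards thus form a Markov chain governed by (3). Each node multiplies the deviation from $p$ by $1-\pi-\pi^2$ or by $-\pi$. If $k=0$, the chain starts at an entry segment independent of $\mathcal G$, and the initial deviation is zero. $\square$

Give the node $(i,j)$ the time $i+j$ and the position $j-i$. Let $\tau\le\infty$ be the time at which the loop closes, so that its length is $2\tau$. For $t\le\tau$ let $X_t^+\ge X_t^-$ be the positions of the two paths, and put

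$$
G_t=\tfrac12(X_t^+-X_t^-),\qquad W_t=\tfrac12(X_t^++X_t^-).
$$

After time $\tau$ we keep these processes constant. The number of cells enclosed by the loop is $A=\sum_tG_t$.

For $t\ge1$, let $\mathcal F_t$ be generated by the records of the nodes visited by the paths before time $t$. Then $X_t^\pm$ and the event $\{t\le\tau\}$ are $\mathcal F_t$-measurable.

**Lemma 3.** *On $\{t\le\tau,\ G_t=g\}$ with $g\geq1$, the conditional law of the next two steps given $\mathcal F_t$ is within $2\lambda^{g-1}$, in total variation, of the following law. The paths turn independently. Each does so with probability $\kappa-2h/(1+\pi)$ if it is moving outwards, and $\kappa+2h/(1+\pi)$ if it is moving inwards.*

**Proof.** Let the upper path be at $(i,j)$, so that the lower one is at $(i+g,j-g)$. Condition on $\mathcal F_t$ and also on the record of the lower node.

Suppose that the upper path arrives from the west. Its earlier nodes lie in columns $i'<i$, and all nodes of the lower path up to time $t$ lie in rows $j'\le j-g$. Apply Lemma 2 with $k=j-g+1$. The segment entering $(i,j)$ from the south is occupied with conditional probability within $\lambda^{g-1}$ of $p$.

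Suppose instead that it arrives from the south. Then all the nodes on which we condition lie in rows $j'<j$. By the transposed lemma with $k=0$, the segment entering from the west is occupied with conditional probability exactly $p$.

When the crossing segment is occupied with probability $p$, formula (2), modified by (5), gives the turning probability in the statement. The upper step thus has the asserted law up to an error $\lambda^{g-1}$, even given the lower step. By symmetry, the lower step has its asserted law up to the same error. $\square$

Two consequences of the construction will be used repeatedly. First, whatever the incoming occupations, each of the four pairs of next directions has conditional probability at least some $\varepsilon_0>0$ when $G_t\ge1$. Steering both paths inwards gives

$$
P(\tau\le t+g+1\mid\mathcal F_t)\ge\varepsilon_0^{\,g}\kappa\pi^2\qquad\text{on }\{t\le\tau,\ G_t\le g\}. \tag{6}
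$$

Hence, from any stopping time onwards, the conditional expected number of times $t\le\tau$ with $G_t\le g$ is bounded by a constant depending only on $g$, $\pi$ and $h$.

Second, the persistence of the steps can be removed by a bounded correction. Put $r=1-2\kappa\in[0,1)$ and $a=r/(1-r)$, and define

$$
M_t=G_t+a(G_t-G_{t-1}),\qquad N_t=W_t+a(W_t-W_{t-1}).
$$

Write $\Delta M_t=M_{t+1}-M_t$, and similarly for other processes. With $\xi_t^\pm=X_t^\pm-X_{t-1}^\pm$ and $\eta^\pm=\xi^\pm_{t+1}-r\xi^\pm_t$, we have

$$
\Delta M_t=\frac{\eta^+-\eta^-}{2(1-r)},\qquad \Delta N_t=\frac{\eta^++\eta^-}{2(1-r)}.
$$

Under the comparison law of Lemma 3, the variables $\eta^\pm$ are independent with means $\pm4h/(1+\pi)$. For $h=0$ they have variance $1-r^2$. Set

$$
\mu=\frac{h}{\pi(1-\pi^2)},\qquad s^2=\frac{1-\kappa}{2\kappa}.
$$

On $\{t\le\tau\}$ we obtain

$$
E[\Delta M_t\mid\mathcal F_t]=\mu+O(\lambda^{G_t}), \tag{7}
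$$

and, if $h=0$,

$$
E[\Delta N_t\mid\mathcal F_t]=O(\lambda^{G_t}),\qquad E[(\Delta M_t)^2\mid\mathcal F_t]=s^2+O(\lambda^{G_t}). \tag{8}
$$

At $G_t=0$ these estimates are trivial, since the increments are bounded. Here and below, implied constants and the letter $c$ denote positive constants depending only on $\pi$ and $h$.

**Remark.** Our loop closes whenever $\gamma$ and $\gamma'$ leave a contact along the same segment. One may instead read the description of Schreiber & van Lieshout as letting the two particles keep their identities. They then turn independently until they separate, collide with a third particle or reach a birth site. In the last two cases the loop closes, so it closes within two steps of any contact with probability at least $\kappa\pi^2$. Thus (6) still holds. The contact rule enters the estimates below only through (6), so Theorems 2 and 3 hold under either reading, possibly with different constants.

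## 5 Closure and Brownian scaling of disagreement loops

Throughout this section $h=0$. Let $\mathcal E$ be the space of graphs

$$
\Lambda=\{(t,e(t),w(t)):0\le t\le\zeta\}\subset\mathbb R^3
$$

of pairs of continuous functions, with $0\le\zeta<\infty$. We give it the Hausdorff distance $d$ associated with the maximum norm, and write $\|\Lambda\|=d(\Lambda,\{0\})$. The functionals $\zeta$ and $\int e$ are continuous on $\mathcal E$.

Let $\nu$ be the measure on $\mathcal E$ under which $e$ is distributed according to Itô's measure of positive Brownian excursions, and $w$ is an independent standard Brownian motion run for the lifetime $\zeta$ of $e$. We normalise it by $\nu(\max e>x)=1/x$. The following standard facts are needed (Revuz & Yor, 1999, Chapter XII).

- For every $x>0$, $\nu(\|\Lambda\|>x)<\infty$.
- After first reaching a level $\varepsilon$, the excursion continues as a Brownian motion killed at 0.
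- By Brownian scaling, $\nu(\zeta>x)$ and $\nu(\int e>x)$ are positive multiples of $x^{-1/2}$ and $x^{-1/3}$.

Interpolating linearly, define the rescaled loop

$$
\Lambda_n=\Bigl\{\Bigl(\frac tn,\frac{G_t}{s\sqrt n},\frac{W_t}{s\sqrt n}\Bigr):0\le t\le\tau\Bigr\}.
$$

**Theorem 2.** *On the square lattice with constant activity $\pi\in(0,1)$, there is a constant $V=V(\pi)\in(0,\infty)$ such that the following hold.*

**Closure:** *$\tau<\infty$ almost surely, and $EG_t\to V$ as $t\to\infty$.*

**Scaling limit:** *For every bounded Lipschitz function $F$ on $\mathcal E$ that vanishes in a neighbourhood of $\{0\}$,*

$$
\lim_{n\to\infty}\sqrt n\,EF(\Lambda_n)=\frac Vs\int F\,d\nu .
$$

**Tails:** *As $x\to\infty$,*

$$
P(\tau>x)\sim\frac Vs\,\nu(\zeta>1)\,x^{-1/2},\qquad P(A>x)\sim\frac Vs\,\nu\Bigl(s\!\int e>1\Bigr)\,x^{-1/3}.
$$

We first show that the total interaction between the two sides of the loop is bounded.

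**Lemma 4.** *For a stopping time $S\ge1$, put $U_S=\sum_{S\le t\le\tau}(1+G_t)^{-3}$. Then $E[U_S\mid\mathcal F_S]\le c$ and $E[U_S^2\mid\mathcal F_S]\le c$.*

**Proof.** Let $Y_t=M_t+a+1\ge1$. By (7), (8) and Taylor's formula, on $\{t\le\tau\}$ we have

$$
E[\Delta(1/Y)_t\mid\mathcal F_t]=s^2Y_t^{-3}+O(Y_t^{-4})+O(\lambda^{G_t}).
$$

Since $Y_t-G_t$ is bounded, there is a $g_0\geq 1$ such that on $\{G_t\ge g_0\}$

$$
E[\Delta(1/Y)_t\mid\mathcal F_t]\ge c\,G_t^{-3},\qquad E[\Delta(M+1/Y)_t\mid\mathcal F_t]\ge0. \tag{9}
$$

Sum the increments of $1/Y\in(0,1]$ from time $S$ onwards. Each time $t\le\tau$ with $G_t<g_0$ contributes at least $-1$, and by (6) the expected number of such times is bounded. The first bound follows. For the second, use $U_S^2\le2\sum_{S\le t\le\tau}(1+G_t)^{-3}U_t$ and condition each term on $\mathcal F_t$. $\square$

**Lemma 5.** *Let $S\geq1$ be a stopping time. On $\{S\le\tau,\ G_S=g\}$, take an integer $L>g$, and let $R$ be the first time $t\ge S$ at which $G_t=L$ or $t>\tau$. Then, conditionally on $\mathcal F_S$,*

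$$
P(R\le\tau)\le\frac{c(g+1)}L,\qquad E(R-S)\le c(g+1)L,\qquad E\max_{S\le t\le R}(W_t-W_S)^2\le c(g+1)L. \tag{10}
$$

*For $S=1$, the quantity $L\,P(R\le\tau)$ converges as $L\to\infty$ to a constant $V\in(0,\infty)$.*

**Proof.** By (6), $R$ is finite. Put $d_t=E[\Delta M_t\mid\mathcal F_t]$. By (7), $\sum_{t\ge S}|d_t|\le cU_S$. We have $M_R=L+a$ on $\{R\le\tau\}$, and $M_R=0$ otherwise. Optional stopping gives

$$
(L+a)\,P(R\le\tau\mid\mathcal F_S)=M_S+E\Bigl[\sum_{S\le t<R}d_t\Bigm|\mathcal F_S\Bigr]. \tag{11}
$$

With Lemma 4, this proves the first bound in (10). It also shows that $E[M_R^2\mid\mathcal F_S]\le c(g+1)L$.

By (7) and (8), the conditional mean of $\Delta(M^2)_t$ is $s^2+O((1+G_t)\lambda^{G_t})$. Summing up to $R$ and using Lemma 4 again gives the second bound.

Next, decompose $N_t-N_S$ into a martingale and a predictable part. The martingale has bounded increments, so Doob's inequality bounds its expected squared maximum up to time $R$ by $c\,E[R-S\mid\mathcal F_S]$. By (8), the predictable part is at most $cU_S$ in absolute value. As $N-W$ is bounded, the third bound follows.

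For $S=1$, dominated convergence in (11) gives the limit

$$
V=M_1+E\sum_{1\le t\le\tau}d_t. \tag{12}
$$

It remains to show that $V>0$. Fix an integer $g_1>g_0+2a+1$. The process $G$ reaches $g_1$ with positive probability. From that time, stop it when it reaches $g_0-1$ or $L>g_1$. By (9), the stopped process $M+1/Y$ is a submartingale. It starts above $g_1-a$. Its final value is at most $g_0+a$ at the lower level, and at most $L+a+1$ at the upper level. The upper level is therefore reached with conditional probability at least $1/(L+a+1)$. Hence $V>0$. $\square$

**Proof of Theorem 2.** By (10), $G$ is almost surely bounded, and then (6) implies $\tau<\infty$. By (12), $EM_t\to V$. Since $|M_t-G_t|\le a\mathbf 1\{t\le\tau\}$, also $EG_t\to V$. This proves **Closure**.

For the scaling limit, fix $\varepsilon>0$ and put $L=\lceil\varepsilon s\sqrt n\,\rceil$. Let $T$ be the first time at which $G=L$. If $T$ is finite, split $\Lambda_n$ at $T$ into an initial part $J_n$ and a final part. Translate the final part so that its first and third coordinates start from 0, and call the result $\Lambda_n^\varepsilon$. If $T=\infty$, put $J_n=\Lambda_n$ and $\Lambda_n^\varepsilon=\{0\}$. Define $\Lambda^\varepsilon$ in the same way under $\nu$, using the level $\varepsilon$.

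*The final part.* Let $B^\varepsilon$ be the graph of a planar Brownian motion started at $(\varepsilon,0)$ and stopped when its first coordinate vanishes. We claim that, given $T<\infty$, the graph $\Lambda_n^\varepsilon$ converges in law to $B^\varepsilon$.

Take $0<\varepsilon'<\varepsilon$. By Lemma 3, the paths after time $T$ can be coupled with two independent persistent walks with turning probability $\kappa$. With probability $1-O(n^2\lambda^{\varepsilon's\sqrt n})$, they agree for $n^2$ steps or until $G$ falls to $\lceil\varepsilon's\sqrt n\,\rceil$, whichever comes first.

For each persistent walk, $X_t+a\xi_t$ is a martingale with bounded increments of constant conditional variance $2s^2$. By the martingale invariance principle, the rescaled half-difference and half-sum of the two walks converge to independent standard Brownian motions. This gives convergence of the graph up to its first passage to level $\varepsilon'$.

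Apply (10) at that passage time, with upper level $\lfloor\delta s\sqrt n\rfloor$, where $\varepsilon'<\delta\le1$. By Markov's inequality, the remaining piece has diameter greater than $2\delta$ with probability at most $c\varepsilon'/\delta+o(1)$. The corresponding Brownian probability also tends to zero with $\varepsilon'$. Letting $\varepsilon'\to0$ proves the claim.

By Lemma 5, $\sqrt n\,P(T<\infty)\to V/(\varepsilon s)$. Consequently

$$
\sqrt n\,EF(\Lambda_n^\varepsilon)\longrightarrow\frac V{\varepsilon s}\,EF(B^\varepsilon)=\frac Vs\int F(\Lambda^\varepsilon)\,\nu(d\Lambda). \tag{13}
$$

*The initial part.* Let $\varepsilon<\delta\le1$. Markov's inequality and the last two bounds in (10), with $S=1$, give

$$
\limsup_{n\to\infty}\sqrt n\,P(\|J_n\|>\delta)\le c\,\varepsilon/\delta^2. \tag{14}
$$

Combining (14), for $\varepsilon=\delta/2$, with the first bound in (10) shows that

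$$
K(\delta):=\limsup_{n\to\infty}\sqrt n\,P(\|\Lambda_n\|>\delta)<\infty .
$$

*Conclusion.* We may assume that $|F|\le1$, that $F$ is 1-Lipschitz, and that $F(\Lambda)=0$ for $\|\Lambda\|\le\rho$, where $0<\rho\le1$. Take $\varepsilon<\delta\le\rho/4$. If $\|J_n\|\le\delta$, then $d(\Lambda_n,\Lambda_n^\varepsilon)\le2\delta$. If moreover $\|\Lambda_n\|\le\rho/2$, then $F$ vanishes at both graphs. Therefore

$$
\limsup_{n\to\infty}\sqrt n\,E|F(\Lambda_n)-F(\Lambda_n^\varepsilon)|\le2c\,\varepsilon/\delta^2+2\delta K(\rho/2).
$$

As $\varepsilon\to0$, the last integral in (13) tends to $\int F\,d\nu$ by dominated convergence, because $\|\Lambda^\varepsilon\|\le2\|\Lambda\|$. Letting first $\varepsilon\to0$ and then $\delta\to0$ proves the **Scaling limit**.

Finally, the sets $\{\zeta>1\}$ and $\{s\int e>1\}$ are bounded away from $\{0\}$, and their boundaries are $\nu$-null by scaling. The portmanteau theorem thus applies to them. For $\Lambda_n$ they are the events $\{\tau>n\}$ and $\{A>n^{3/2}\}$. This gives the **Tails**. $\square$

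## 6 Tilted disagreement loop dynamics

Each value of $h$ defines a sampler in a finite rectangle. Call a node *vacant* if none of its four segments is occupied. Call it a *birth node* if exactly its two outgoing segments are occupied. Let $Q_u$ be the joint law of $(\gamma,\gamma')$ from Section 4, with the loop started at $u$ and the two configurations equal outside the quadrant of $u$. Consider the following dynamics.

- **Birth:** At each vacant node $u$, with rate $\pi^2/(1-\pi^2)$, replace the current configuration $\gamma$ by a sample from $Q_u(\cdot\mid\gamma)$.
- **Death:** At each birth node $u$, with rate 1, replace the current configuration $\gamma'$ by a sample from $Q_u(\cdot\mid\gamma')$.
- **Boundary:** Occupy each vacant entry segment with rate $\pi$, and vacate each occupied one with rate 1, using the coupling of Section 2.

The rates are those of van Lieshout (2013), but discarded birth sites are not stored. The flip probabilities of either configuration are the same given the joint past as given its own past. The conditional laws above therefore factorise over the nodes, and they can be sampled by tracing the loop alone.

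**Theorem 3.** *On the square lattice with constant activity $\pi\in(0,1)$, let $|h|\le\pi^3(1-\pi)^2$.*

**Reversibility:** *In every finite rectangle, the dynamics above is irreducible on the admissible configurations and reversible with respect to the consistent field.*

**Short loops:** *If $h<0$, then $P(\tau>t)$ decays exponentially in $t$.*

**Open loops:** *If $h>0$, then $P(\tau=\infty)>0$. Almost surely on this event, $G_t/t\to h/(\pi(1-\pi^2))$.*

**Proof.** The marginals of $Q_u$ are the field conditioned on $u$ being vacant, and the field conditioned on $u$ being a birth node. The probabilities of these two events are in the ratio $(1-\pi^2):\pi^2$. For births and deaths at $u$, the equilibrium flow in either direction between $\gamma$ and $\gamma'$ is thus $P(u\text{ is a birth node})\,Q_u(\gamma,\gamma')$. The boundary moves are treated in the same way.

To reach the empty configuration, first vacate all entry segments, and then repeatedly remove an earliest birth node. Such a removal changes nothing earlier in time, nor at other nodes of the same time, so the procedure terminates. Together with reversibility, this gives irreducibility.

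Now let $h\ne0$. By (7), there is a $g_0\geq 2$ such that the conditional drift of $M$ is within $|\mu|/2$ of $\mu$ on $\{G_t\ge g_0\}$. Recall that the increments of $M$ are bounded.

If $h<0$, there are $b,b'>0$ such that $\exp(bM_t+b't)$ is a supermartingale while $G_t\ge g_0$. Divide time into trials, each starting with $G<g_0$. A trial consists of $g_0+1$ steps followed by the wait until $G<g_0$ again. By the supermartingale bound, its duration has a uniformly bounded conditional exponential moment. By (6), it closes the loop with conditional probability bounded away from zero.

Choose $\delta>0$ small. Then the probability that the first $\lfloor\delta t\rfloor$ trials last longer than $t-1$ is exponentially small in $t$, and so is the probability that they all fail. This proves the second assertion.

If $h>0$, then $\exp(-bM_t)$ is a supermartingale while $G_t\ge g_0$, for some $b>0$. From a sufficiently high level, $G$ therefore stays above $g_0$ for ever with probability at least $1/2$. Such a level is reached with positive probability, so $P(\tau=\infty)>0$.

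On $\{\tau=\infty\}$, (6) implies $G_t\to\infty$. The drift in (7) then tends to $\mu$, and the strong law for martingales with bounded increments gives $G_t/t\to\mu$. $\square$

**Corollary 1.** *Consider an interior birth or death move in equilibrium, in a square with $m\times m$ nodes. As $m\to\infty$ with $\pi$ and $h$ fixed, its expected size has the following order.*

| Coupling | Segments changed | Cells enclosed |
|---|---|---|
| $h<0$ | $1$ | $1$ |
| $h=0$ | $\sqrt m$ | $m$ |
| $h>0$ | $m$ | $m^2$ |

**Proof.** All nodes are vacant with the same probability, so in equilibrium the site of a birth move is uniform. By reversibility, death moves produce loops with the same law.

No part of a loop after time $2m$ lies in the square. For a fixed positive fraction of the sites, the whole loop up to time $m/2$ lies in the square. The expected length is therefore bounded above and below by constant multiples of $\sum_{t\le km}P(\tau\ge t)$, with $k=2$ and $k=1/2$ respectively. The expected area is bounded in the same way by $\sum_{t\le km}EG_t$. The orders now follow from Theorems 2 and 3, using $G_t\le t$. $\square$

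## 7 Discussion and conclusion

On the square lattice with constant activity, the disagreement loops of the consistent field lie on the borderline between local and global updates. Every loop closes, yet the mean length is infinite and the mean width tends to a positive constant. The exponents $1/2$ and $1/3$ are the same for all activities. This behaviour is a feature of the coupling: by Theorem 3, the same field can be sampled with interior moves of bounded mean cost, or with moves that enclose a positive fraction of the image on average.

The results have clear limits. The constant $V$ is given by the convergent series (12), but we have no closed form for it. We have described the proposals under the consistent field, and we make no claim about mixing times or about acceptance rates under a posterior distribution.

Theorem 1 allows arbitrary activities, and its first part allows arbitrary regular tessellations. The results on loops, however, are proved only for the square lattice with constant activity. With three or more directions a path can meet a line repeatedly, and the example in Section 3 shows that it then remembers its past. Whether loops close almost surely for all activities on a Poisson line tessellation, or for the isotropic Arak process, remains open.
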